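# Dynamic Information Acquisition with Diverse Interests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision-makers arrive one at a time, and each adds one observation from a Gaussian source of her choice to a public record. Liang, Mu and Syrgkanis (2018) show that when all of them care about the same state and every source is needed, their myopic choices are efficient in the long run. We ask what happens when they care about different linear combinations of $K$ states, drawn independently from a fixed population. With $K$ linearly independent sources, each relevant to some part of the population, attention shares converge to the equilibrium prices of a linear Fisher market. A planner can reduce everyone's long-run variance by a factor of at most $(1+\sqrt{K-1})^2/(4\sqrt{K-1})$, and this bound is attained. One redundant source can destroy convergence. For suitable populations, rescaled attention shares approximately follow any prescribed smooth dynamics on a bounded region of $\mathbb R^{K-2}$, in logarithmic time. With four states and five sources, there is a population for which the shares cycle forever, with probability one and under every prior.

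JEL codes: C44, D62, D83

Keywords: Information Acquisition, Social Learning, Myopic Choice, Fisher Market, Cycles

## 1 Introduction

People who contribute to a body of evidence are rarely interested in the same question. Consider analysts who each commission one survey and publish its findings. One wants to know a region's employment rate, another the gap between two regions, and a third the national total. Each reads the existing surveys and orders the one that best completes them for her own purpose. In doing so she changes what the next analyst finds missing.

Liang, Mu and Syrgkanis (2018), henceforth LMS, provide a model of this process. There are $K$ jointly normal states and $K$ correlated sources, and one source is sampled per period. Their Section 12 interprets the myopic rule as a sequence of decision-makers (DMs) with private objectives, and concludes that a planner eventually cannot do better. The DMs there may have any payoff functions, but these must all depend on the same one-dimensional state. The DMs therefore agree about which source is best after every history.

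We let the payoff-relevant state differ across DMs. A DM of type $w$ cares about $\langle w,\theta\rangle$, and types are drawn independently from a population. Does society's attention settle down, and if so, where?

Without redundant sources, it settles at market prices. Treat each source as a good, and give type $w$ the value $|w_i|$ for good $i$, where $w_i$ is her weight on the mean of source $i$. If every source matters to a positive fraction of DMs, the share of observations from source $i$ converges to the competitive price of good $i$ (Theorem 1). The prior plays no role in the limit.

Although it is a price vector, this limit can be Pareto inefficient. We compute the largest factor by which a planner can speed up learning for all types at once (Theorem 2). It equals $1$ for two sources and is about $\sqrt K/4$ for many.

Our main result is that convergence can fail as soon as there is one more source than there are states. Take a source for each of $\theta_1,\dots,\theta_K$ and one for their sum. By choosing the population, we can make rescaled attention shares follow any given smooth vector field on a bounded region of $\mathbb R^{K-2}$, to any given accuracy (Theorem 3). In particular, five sources suffice for attention to cycle forever, almost surely and under every prior (Theorem 4). The populations we construct have a continuum of types, and the fluctuations are small, but they do not die out.

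Redundancy also changes the possible welfare loss. When interests span the state space, myopic choice increases a normalized cumulative variance by a factor of at most $K$, and this too is attained (Theorem 5).

## 2 Related Literature

### 2.1 Dynamic Information Acquisition

The model and the reduction of myopic choice to variance minimization come from LMS. Liang, Mu and Syrgkanis (2022) solve a continuous-time version under conditions on the prior. Mussmann (2026) bounds the risk of the myopic rule for a fixed objective.

The closest paper with redundant sources is Liang and Mu (2020). Their short-lived agents share a payoff-relevant state. Under a generic uniqueness condition, frequencies converge, possibly to an inefficient "learning trap" in which some confounding states are never learned. In our examples every state is learned. Convergence fails because there is no longer a single variance that all agents try to reduce. Koh and Li (2026) study social learning with diverse preferences, but their friction is insufficient exploration of actions.

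### 2.2 Markets and Public Goods

The prices in Theorem 1 are those of Eisenberg and Gale (1959). Brandt, Greger, Segal-Halevi and Suksompong (2023) obtain the same equilibrium conditions for finitely many donors with Leontief preferences over charities, and prove that myopic spending converges to equilibrium. Theorem 1 is an informational counterpart of their result. We show that Gaussian learners with any prior act like such donors up to a bounded error, and we bound the deviation from equilibrium at every date and for every arrival order. The welfare conclusions are opposite: their equilibrium is efficient, while our worst case has the same shape as their Example 2.

### 2.3 Learning Dynamics

Shapley (1964) showed that fictitious play can cycle. Theorem 3 belongs with the "anything goes" results of Debreu (1974) for excess demand and Smale (1976) for competing species. Its proof borrows the representation of functions by threshold units (Ito (1991)), the emulation of flows by networks of such units (Funahashi and Nakamura (1993)), and the methods of stochastic approximation (Pemantle (1990), Benaïm (1999)). The new step is to show that one redundant source lets Bayesian DMs act as arbitrary threshold units.

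## 3 Benchmark Case: Many Products with a Shared Bias

There are $m$ products with unknown qualities $x_1,\dots,x_m$. A review of product $j$ is $x_j+b+\mathcal N(0,1)$, where $b$ is a persistent bias common to all reviews. An audit yields $b+\mathcal N(0,\sigma^2)$. Each DM cares about one product, chosen uniformly. The case $m=1$ is the benchmark of LMS.

After many observations, the posterior variance of $x_j$ is approximately $1/q_j+\sigma^2/q_B$, where $q_j$ and $q_B$ count reviews of $j$ and audits. A DM audits roughly when $\sigma/q_B>1/q_j$. Society thus keeps $q_B\approx\sigma q_j$, and every type's variance at time $t$ is asymptotically
$$(\sigma+1)(\sigma+m)/t .$$

Each audit helps all $m$ types. A planner would therefore set $q_B\approx\sigma\sqrt m\,q_j$, which is the square-root rule for a shared control group (Dunnett (1955)). Every type's variance is then
$$(\sigma+\sqrt m)^2/t .$$
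For $m=100$ and $\sigma=10$, myopic DMs devote one period in eleven to audits and the planner devotes one in two. Everyone learns about three times faster under the planner.

## 4 General Model

The state $\theta\in\mathbb R^K$, with $K\ge2$, has a normal prior with positive-definite precision matrix $P$. There are finitely many sources. An observation of source $i$ is $\langle c_i,\theta\rangle$ plus independent standard normal noise, and the vectors $c_i$ span $\mathbb R^K$. Unit noise is a normalization.

Let $q_i(t)$ count the observations of source $i$ in the first $t$ periods, and call $q(t)/t$ the *attention shares*. All observations are public. The posterior covariance matrix is
$$V_t=\Big(P+\sum_i q_i(t)c_ic_i'\Big)^{-1}.$$

DM $t$ has a type $w^t\ne0$. She chooses a source, sees its realization, and takes an action whose payoff depends on $\theta$ only through $\langle w^t,\theta\rangle$. Unless stated otherwise, types are drawn independently from a *population* $\Pi$, independently of the state and the noise. Rescaling a type does not affect her choices.

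Write $v_t(w)=w'V_tw$. The source that minimizes $v_t(w^t)$ is best in every such decision problem (LMS, Lemma 2). Accordingly, a *myopic* DM of type $w$ who inherits the covariance matrix $V$ chooses a source maximizing
$$\frac{\gamma_i^2}{1+c_i'Vc_i},\qquad\text{where }\gamma_i=c_i'Vw. \tag{1}$$
Ties may be broken in any way that depends only on the past and her type.

## 5 Attention without Redundant Sources

This section makes two assumptions.

**Assumption 1** (No Redundancy)**.** *There are exactly $K$ sources.*

We can then change coordinates so that $c_i=e_i$. All correlation across sources is carried by $P$.

**Assumption 2** (Every Source Matters)**.** *For each $i$, $\Pi(w_i\neq0)>0$.*

For a single type, these amount to Assumption 3 of LMS.

### 5.1 Attention Shares Are Prices

Given a strictly positive probability vector $p$, let $D(w)=\arg\max_i|w_i|/p_i$ and $p(S)=\sum_{i\in S}p_i$. Say that $p$ *clears the market* if
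$$\Pi\big(D(w)\subseteq S\big)\le p(S)\quad\text{for every set of sources }S. \tag{2}$$
By the supply–demand theorem (Gale (1957)), this says that a unit mass of buyers with unit budgets, each buying only goods in $D(w)$, can spend exactly $p_i$ on each good $i$. So $p$ is the equilibrium price vector of a linear Fisher market. Lemma 2 in the appendix verifies that it exists.

For any sequence of types, define the *excess demand*
$$\Delta(t)=\max_S\ \max_{0\le s\le s'\le t}\Big[\#\{s<n\le s':D(w^n)\subseteq S\}-(s'-s)\,p(S)\Big].$$

**Theorem 1** (Market Prices)**.** *Suppose Assumptions 1 and 2 hold and $p$ clears the market. There is a constant $C$, depending only on the prior, such that for every sequence of types, every source $i$ and every $t$,*
$$|q_i(t)-p_it|\le\frac{2\,(C+1+\Delta(t))}{\min_jp_j^2}.$$
*With independent draws from $\Pi$, almost surely $q(t)=tp+O(\sqrt{t\log\log t})$. In particular, $p$ is unique.*

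If types arrive periodically with frequencies $\Pi$, the error is bounded. With a single type, $p_i\propto|w_i|$ and $\Delta=0$, which recovers Proposition 3(b) of LMS.

The reason for the result is that a DM approximately maximizes $|w_i|/q_i$. Accumulated observations act as prices: the more a source has been sampled, the less another unit of attention buys there.

### 5.2 How Much a Planner Can Gain

By Theorem 1, $t\,v_t(w)$ converges almost surely to
$$L_w(p)=\sum_i w_i^2/p_i .$$
A planner may choose sources by any randomized, history-dependent rule. Say that she achieves the *uniform speed-up* $c$ if, under her rule,
$$\limsup_{t\to\infty}\,t\,\mathbb E[v_t(w)]\le L_w(p)/c\quad\text{for $\Pi$-almost every }w.$$

**Theorem 2** (Sharp Inefficiency)**.** *Under Assumptions 1 and 2, every uniform speed-up satisfies*
$$c\le\frac{(1+\sqrt{K-1})^2}{4\sqrt{K-1}}.$$
*Equality is achieved, under every prior, in the benchmark case with $m=K-1$ and $\sigma=\sqrt m$.*

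## 6 One Redundant Source

Now let source $l=1,\dots,K$ report on $\theta_l$, and let source $0$ report on $\theta_1+\dots+\theta_K$. We call this the *aggregate environment*.

Let $F$ be a smooth vector field on $\mathbb R^d$ with $F(x)=-x$ outside a bounded set, and let $\Phi_s$ be its flow. Any smooth field can be modified outside a given bounded region to have this form. An *attractor* is a nonempty compact invariant set that is asymptotically stable. Given constants $\alpha,\beta>0$, define the rescaled shares
$$x_k(t)=\alpha\Big(\frac{q_k(t)}t-\beta\Big),\qquad k=1,\dots,d.$$

**Theorem 3** (Anything Goes)**.** *Fix such a field $F$, finitely many of its attractors, $\epsilon>0$ and $\Lambda>1$. In the aggregate environment with $K=d+2$, there are a population and constants $\alpha,\beta$ such that the following hold under every prior.*

*(a) Almost surely, for all large $t$ and all $t'\in[t,\Lambda t]$,*
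$$\big|x(t')-\Phi_{\log(t'/t)}(x(t))\big|\le\epsilon .$$

*(b) For each of the given attractors, with positive probability $x(t)$ is within $\epsilon$ of it at all large $t$.*

With $d=1$, four sources can thus support any finite number of separated long-run outcomes, with chance selecting among them. With $d=3$, six sources can support motion near the Lorenz attractor.

To see why redundancy matters, take a DM who cares mostly about $\theta_h$ and is nearly indifferent between sources $h$ and $0$. When source $0$ is rarely sampled, her choice depends on the sign of
$$\gamma_0-\gamma_h=\sum_{l\ne h}\gamma_l\approx\sum_{l\ne h}w_l/q_l .$$
Her minor interests $w_l$ can have either sign. So her demand for source $h$ can respond in any direction to the counts of sources that she never chooses. Without redundancy, her ranking of two sources depends essentially on their own two counts.

Theorem 3 leaves open whether attention might also come to rest near an unstable zero of $F$. The next result rules this out for a rotating field.

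**Theorem 4** (Perpetual Cycles)**.** *Take the aggregate environment with $K=4$, and fix $\epsilon\in(0,1/2)$. There are a population and constants $\alpha,\beta$ such that under every prior, almost surely, the vector $x(t)\in\mathbb R^2$ satisfies*
$$\big||x(t)|-1\big|\le\epsilon\quad\text{and}\quad|x(2t)+x(t)|\le\epsilon\qquad\text{for all large }t.$$
*In particular, attention shares almost surely do not converge.*

Attention makes half a turn each time the public record doubles in size.

## 7 Welfare with Arbitrary Sources

Since shares may have no limit, we measure welfare cumulatively. Let
$$\|w\|_*=\min\Big\{\sum_i|b_i|:\ w=\sum_ib_ic_i\Big\}.$$
If all observations were chosen for type $w$, her variance would be asymptotic to $\|w\|_*^2/t$ (Elfving (1952)). Define the normalized loss
$$\mathcal L(T)=\sum_{t\le T}v_t(w^t)/\|w^t\|_*^2 .$$

**Theorem 5** (Loss with Redundancy)**.** *Allow any finite spanning set of sources, and suppose the support of $\Pi$ spans $\mathbb R^K$. Every rule has $\liminf\mathcal L(T)/\log T\ge1$, and myopic choice almost surely has $\limsup\mathcal L(T)/\log T\le K$. For each $K$ there are sources, a prior and such a population for which a planner reduces every type's asymptotic variance by the factor $K$.*

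## 8 Conclusion

The efficiency of myopic learning found by LMS rests on agreement about what is worth knowing. Without that agreement, attention still has a prior-free limit when no source is redundant, but everyone may prefer another allocation. With one redundant source there need be no limit at all. Recurring shifts in attention are therefore consistent with a fixed state, a fixed population and fully public evidence.

We have not determined how large these cycles can be. Nor have we studied long-lived DMs, who might try to influence one another's later choices.

## Appendix A Preliminary Results

Throughout, $\rho=\max_i\sum_j|P_{ij}|$. We repeatedly use the bound $q_j\,c_j'Vc_j\le1$. It holds because $q_j$ observations of source $j$ alone reduce the variance of its mean below $1/q_j$.

**Lemma 1.** *Under Assumption 1 there is a constant $C$, depending only on the prior, with the following property. If type $w$ chooses source $i$ at counts $q$, then for every positive $p$ and every $j\in D(w)$,*
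$$\frac{q_i-C}{p_i}\le\frac{q_j+C}{p_j}.$$

*Proof.* Let $\bar v$ be the largest prior variance of a coordinate, and put $C=\frac12+\rho\sqrt{1+\bar v}$. By (1), $|\gamma_l|\le|\gamma_i|\sqrt{1+V_{ll}}$ for every $l$. Hence
$$\max_l|\gamma_l|\le\sqrt{1+\bar v}\,|\gamma_i|\qquad\text{and}\qquad q_j|\gamma_j|\le(q_j+\tfrac12)|\gamma_i|.$$
The identity $w_l=q_l\gamma_l+(P\gamma)_l$ now gives
$$|w_i|\ge(q_i-C)|\gamma_i|,\qquad|w_j|\le(q_j+C)|\gamma_i|.$$
Since $\gamma_i\neq0$ and $|w_i|/p_i\le|w_j|/p_j$, the claim follows. $\square$

**Lemma 2.** *Under Assumption 2, a market-clearing $p$ exists.*

*Proof.* We use the dual of the Eisenberg–Gale program. Scale types so that $\max_i|w_i|=1$, and define
$$\Gamma(y)=\sum_ie^{y_i}+\mathbb E\max_i(\log|w_i|-y_i).$$
Choose $\delta>0$ with $\Pi(|w_i|\ge\delta)\ge\delta$ for all $i$. With $\bar y=\max_iy_i$, for each $i$ we have
$$\Gamma(y)\ge e^{\bar y}-\bar y+\delta(\bar y-y_i+\log\delta)^+ .$$
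So $\Gamma$ has a minimizer $y$. Put $p_i=e^{y_i}$. The directional derivative along the indicator vector of $S$ is $p(S)-\Pi(D(w)\subseteq S)$, and it must be nonnegative. The two directions $\pm(1,\dots,1)$ give $\sum_ip_i=1$. $\square$

## Appendix B Proof of Theorem 1 (Market Prices)

Fix $T$, and put $\Delta=\Delta(T)$ and $A=(C+1+\Delta)/\min_jp_j^2$. Define
$$y_i(t)=q_i(t)-p_it,\qquad y_S=\sum_{i\in S}y_i,\qquad h(S)=A\,p(S)(1-p(S)).$$
Let $R_S(0)=0$ and
$$R_S(t+1)=\max\big\{0,\ R_S(t)+\mathbb 1\{D(w^{t+1})\subseteq S\}-p(S)\big\}.$$
Then $0\le R_S(t)\le\Delta$ for $t\le T$. We show by induction that
$$y_S(t)\le h(S)+R_S(t)\quad\text{for all $S$ and all $t\le T$}. \tag{3}$$

This is clear at $t=0$. Suppose it holds at $t$, and let DM $t+1$ choose source $i$. If $i\notin S$ or $D(w^{t+1})\subseteq S$, the increment of $y_S$ is at most that of $R_S$, and (3) persists.

Otherwise $i\in S$, and there is some $j\in D(w^{t+1})\setminus S$. Applying (3) at time $t$ to $S\cup\{j\}$ and $S\setminus\{i\}$ gives
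$$y_S+y_j\le h(S\cup\{j\})+\Delta,\qquad y_S-y_i\le h(S\setminus\{i\})+\Delta .$$
Multiply these by $p_i$ and $p_j$ respectively, and add. Lemma 1 gives $p_jy_i-p_iy_j\le C(p_i+p_j)$, and direct calculation gives
$$p_i\,h(S\cup\{j\})+p_j\,h(S\setminus\{i\})=(p_i+p_j)\big(h(S)-Ap_ip_j\big).$$
Therefore
$$y_S(t)\le h(S)-Ap_ip_j+\Delta+C\le h(S)-1 .$$
Since $y_S$ rises by at most one per period, (3) holds at $t+1$.

The $y_i$ sum to zero. So (3), applied to $\{i\}$ and its complement, yields $|y_i(T)|\le A/4+\Delta\le2A$. With independent draws, (2) and the law of the iterated logarithm give $\Delta(t)=O(\sqrt{t\log\log t})$. $\square$

## Appendix C Proof of Theorem 2 (Sharp Inefficiency)

Under any rule, $v_t(w)\ge\sum_iw_i^2/(q_i(t)+\|P\|)$. Take a subsequence along which $\mathbb E[q(t)]/t\to\lambda$. By Jensen's inequality, a uniform speed-up $c$ requires $L_w(\lambda)\le L_w(p)/c$ for almost every $w$. Assumption 2 then forces $\lambda$ to be strictly positive. With $r_i=cp_i/\lambda_i$, we have $\sum_ip_i/r_i=1/c$ and
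$$\sum_jp_j\Big(\frac{w_j}{p_j}\Big)^2(r_j-1)\le0\quad\text{for almost every }w. \tag{4}$$

Let $I=\{j:r_j<1\}$ and $s=\sum_{j\in I}p_j(1-r_j)$. Applying (2) to the complement of $\{i\}$ shows that $i\in D(w)$ with positive probability. For such a type, (4) implies
$$p_i(r_i-1)\le s\qquad\text{for each }i\notin I.$$
If $I$ is empty, then every $r_i=1$ and $c=1$.

Otherwise, at most $m=K-1$ sources lie outside $I$. Put $g_j=\sqrt m$ on $I$ and $g_j=1$ elsewhere. Then
$$\sum_jp_jg_j^2(r_j-1)\le-ms+ms=0 .$$
Write $\bar g=\sum_jp_jg_j$. By the Cauchy–Schwarz inequality,
$$\bar g^{\,2}\le\Big(\sum_j\frac{p_j}{r_j}\Big)\Big(\sum_jp_jr_jg_j^2\Big)\le\frac1c\sum_jp_jg_j^2=\frac{(1+\sqrt m)\bar g-\sqrt m}{c}.$$
Maximizing over $\bar g>0$, as in the proof of Kantorovich's inequality, gives $c\le(1+\sqrt m)^2/(4\sqrt m)$.

For equality, take the benchmark case with $\sigma=\sqrt m$. In the coordinates $\theta_j=x_j+b$ and $\theta_K=b/\sigma$, type $j$ is $e_j-\sqrt m\,e_K$. The prices
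$$p_j=\frac1{m+\sqrt m}\quad(j\le m),\qquad p_K=\frac{\sqrt m}{m+\sqrt m}$$
give $D=\{j,K\}$ for type $j$, and they satisfy (2). So every type has $L_w(p)=\sqrt m(1+\sqrt m)^2$. The shares $\lambda_j=1/(2m)$ and $\lambda_K=1/2$ give $L_w(\lambda)=4m$. $\square$

## Appendix D Proof of Theorem 3 (Anything Goes)

The population has two parts. *Specialists* make up almost all of it and hold the shares near a fixed vector. A small mass of *switchers* generates the prescribed motion around that vector.

### D.1 Two Lemmas

A specialist in source $k\in\{0,\dots,K\}$ is a DM of type $c_k$.

**Lemma 3.** *(i) Fix $\delta\in(0,1)$. If $t$ is large and $c_j'V_tc_j<\delta$ for all $j$, a specialist in $k$ does not choose a source $i\ne k$ with $q_i(t)\ge\delta t$.*

*(ii) If specialists in every source arrive infinitely often, only $o(t)$ specialists in the first $t$ periods choose a source other than their own.*

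*Proof.* Reverse the sign of $\gamma_0$, so that $\sum_{j=0}^K\gamma_j=0$. Let $\gamma^*=\max_j|\gamma_j|>0$. The identity $V^{-1}(Vw)=w$ gives
$$|q_l\gamma_l-q_0\gamma_0-w_l|\le\rho\gamma^*\qquad\text{for }l\ge1.$$
For a specialist in $k$, it follows that the numbers $q_j\gamma_j$ with $j\ne k$ lie within $2\rho\gamma^*$ of one another.

Suppose she chooses $i\neq k$ with $q_i\ge\delta t$. By (1), $|\gamma_i|\ge\gamma^*/\sqrt{1+\delta}$. Since every $q_j\le t$, for large $t$ all the $\gamma_j$ with $j\neq k$ have the same sign and magnitude at least $\delta\gamma^*/2$. There are at least two of them, so
$$|\gamma_k|=\sum_{j\ne k}|\gamma_j|\ge\Big(\frac1{\sqrt{1+\delta}}+\frac\delta2\Big)\gamma^*>\gamma^*.$$
This contradiction proves (i).

Each specialist in $j$ raises $1/(c_j'Vc_j)$ by at least one, because her own source would do so. Under the hypothesis of (ii), part (i) thus eventually applies for each $\delta$. It bounds the number of departures up to time $t$ by $(K+1)\delta t+O(1)$. $\square$

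The next lemma is a form of the Radon inversion formula; compare Ito (1991).

**Lemma 4.** *Let $G:\mathbb R^d\to\mathbb R$ be smooth with compact support. There is a finite positive measure $\mu$ on $S^{d-1}\times\mathbb R$, with a bounded continuous density, such that for all $x$,*
$$G(x)=\int\operatorname{sign}(\nu\cdot x-b)\,d\mu(\nu,b).$$

*Proof.* Fourier inversion in polar coordinates gives $G(x)=\int_{S^{d-1}}\phi(\nu,\nu\cdot x)\,d\nu$, where
$$\phi(\nu,s)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}|r|^{d-1}\hat G(r\nu)e^{irs}\,dr .$$
The function $\phi$ is real and vanishes as $s\to\pm\infty$. Up to a constant, $g=\partial_s\phi$ is the Fourier transform of $r|r|^{d-1}\hat G(r\nu)$. The latter is bounded in $L^1$ and in the Sobolev space $H^1$, uniformly in $\nu$. Hence $g$ is bounded, continuous and integrable, and
$$\phi(\nu,s)=\tfrac12\int g(\nu,b)\operatorname{sign}(s-b)\,db .$$
Replacing $(\nu,b)$ by $(-\nu,-b)$ reverses the sign in the integrand. So the density $\frac12[g^+(\nu,b)+g^-(-\nu,-b)]$ works. $\square$

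### D.2 The Population

For $k\le d$, apply Lemma 4 to $G_k(x)=F_k(x)+x_k$. Call the resulting measure $\mu_k$ and its mass $B_k$, and let $B=\sum_kB_k$. Let $\eta>0$ be small.

Take $h\in\{1,\dots,d+1\}$, $a\in\mathbb R$ and $u\in\mathbb R^d$ with $|u|=1/(8d)$, and set $u_{d+1}=0$. The *switcher* $(h,u,a)$ is the type
$$\begin{aligned}
w_h&=1,\\
w_l&=u_h-u_l\qquad(l\le d+1,\ l\ne h),\\
w_K&=-\sum_{l\le d+1}(u_h-u_l)+\eta\big(a+(K-1)(1+2B)\big).
\end{aligned}$$
If $a$ is bounded and $\eta$ is small, then $|w_l|\le1/3$ for all $l\ne h$.

Give specialists the following weights.

| Source | $k\le d$ | $d+1$ | $K$ | $0$ |
|---|---|---|---|---|
| Weight | $1-\eta B_k$ | $1-\eta B$ | $1$ | $\eta$ |

For each $k\le d$, add the paired switchers
$$\Big(k,\ -\frac{\nu}{8d},\ \frac{b}{8d}\Big)\qquad\text{and}\qquad\Big(d+1,\ \frac{\nu}{8d},\ -\frac{b}{8d}\Big),$$
each with weight $2\eta\,d\mu_k(\nu,b)$. Values of $b$ outside $[-\bar b,\bar b]$ are replaced by the nearer endpoint, where $\bar b$ is fixed in the proof of Lemma 5. The total weight is $W=K+\eta(1+2B)$. Dividing by $W$ defines $\Pi$.

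Put $\tau=t/W$, and define $z(t)$ by
$$q_l(t)=\tau(1+\eta z_l(t))\quad(l\ge1),\qquad q_0(t)=\tau\eta\,(1+2B+z_0(t)).$$
The coordinates of $z$ sum to zero. So $z$ is determined by $x=(z_1,\dots,z_d)$, $z_0$ and $z_K$. This $x$ is the vector of rescaled shares for $\alpha=W/\eta$ and $\beta=1/W$.

Let $\zeta_t$ be the value of $z$ corresponding to the share vector concentrated on DM $t$'s choice. Then $tz(t)=\sum_{s\le t}\zeta_s$. Let $\bar\zeta_t$ be the expectation of $\zeta_{t+1}$ given the first $t$ periods.

Within the sum-zero space, define
$$\mathcal B_0=\{z:\ \max_j|z_j|\le4B,\ z_0\ge-2B\},$$
and let $\mathcal B$ be its closed $\frac12$-neighborhood. Whenever all specialists choose their own sources, $\bar\zeta_t\in\mathcal B_0$.

Below, constants in $O(\eta)$ depend only on $F$. Constants in $O(1/t)$, and the meaning of "large $t$", may also depend on $\eta$ and the prior.

### D.3 The Mean Dynamics

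**Lemma 5.** *There are $\eta_0>0$ and a $C^1$ map $(z,\eta)\mapsto f^\eta(z)$ on $\mathcal B\times[0,\eta_0]$, both independent of the prior, with the following properties. If $0<\eta\le\eta_0$, $t$ is large and $z(t)\in\mathcal B$, then $\bar\zeta_t\in\mathcal B_0$ and*
$$\bar\zeta_t-z(t)=f^\eta(z(t))+O(1/t).$$
*Moreover:*

*(i) $f^0_K(z)=-z_K$.*

*(ii) If $z_K=0$, then $f^0_0(z)=-z_0+H(z)$, where $z_0H(z)\le0$, and $H(z)=0$ when $z_0=0$.*

*(iii) If $z_0=z_K=0$, then $f^0_k(z)=F_k(x)$ for $k\le d$.*

*Proof.* On $\mathcal B$, every count is at least $\eta\tau/2$. So the denominators in (1) are $1+O(1/t)$. By Lemma 3(i), specialists choose their own sources.

For a switcher, the vector $\gamma=(\gamma_1,\dots,\gamma_K)$ satisfies
$$\tau\gamma=(I+\eta N)^{-1}w+O(1/t),\qquad N=\operatorname{diag}(z_1,\dots,z_K)+(1+2B+z_0)\mathbf 1\mathbf 1'.$$
Also $\gamma_0=\sum_{l\ge1}\gamma_l$ and $\mathbf 1'w=1+O(\eta)$. Thus $\tau\gamma_h$ and $\tau\gamma_0$ are $1+O(\eta)$, while $\tau|\gamma_l|\le1/2$ for every other source. She therefore chooses $h$ or $0$. Define
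$$\Psi=\frac1\eta(\mathbf 1-e_h)'(I+\eta N)^{-1}w .$$
Outside a band $|\Psi|=O(1/t)$, she chooses $0$ if $\Psi>0$ and $h$ if $\Psi<0$.

The numerator of $\Psi$ vanishes at $\eta=0$, so $\Psi$ extends smoothly to $\eta=0$. It is affine in $a$ with slope $1+O(\eta)$. Expanding the inverse, and using $\sum_{l=1}^{d+1}z_l=-z_0-z_K$, gives
$$\begin{aligned}
\Psi\big|_{\eta=0}&=a-\sum_{l\ge1,\,l\ne h}w_lz_l-(K-1)z_0\\
&=a+u\cdot x-(K-1-u_h)z_0+(u_h-w_K)z_K .
\end{aligned} \tag{5}$$

So in each family of switchers, the sign of $\Psi$ is determined by comparing $b$ with a threshold that is smooth in $(z,\nu,\eta)$. Choose $\bar b$ to exceed by one the largest absolute threshold on $\mathcal B$ at $\eta=0$. For small $\eta$, truncation then changes none of these comparisons.

Define $f^\eta(z)+z$ as the mean of $\zeta$ when switchers follow these thresholds and specialists choose their own sources. The densities of the $\mu_k$ are bounded and continuous. Hence $f$ is $C^1$, and the band $|\Psi|=O(1/t)$ has mass $O(1/t)$.

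Only its specialists choose source $K$, which proves (i).

Now let $\eta=0$ and $z_K=0$. Paired switchers have opposite values of $a+u\cdot x$, and both have a negative coefficient on $z_0$ in (5). So at most one of the pair chooses source $0$ if $z_0>0$, and at least one does if $z_0<0$. If $z_0=0$, exactly one does in almost every pair. One member of each pair accounts for weight $2\eta B$ in total, which proves (ii).

If also $z_0=0$, a switcher with $h=k$ chooses source $k$ when $\nu\cdot x>b$. Hence
$$f^0_k(z)+x_k=2\mu_k\{\nu\cdot x>b\}-B_k=G_k(x),$$
which proves (iii). $\square$

### D.4 Completing the Proof

The process $M_t=\sum_{s<t}(\zeta_{s+1}-\bar\zeta_s)$ is a martingale with bounded increments. Call a large time $t_1$ *good* if $z(t_1)$ is within $\eta$ of $\mathcal B_0$ and $|M_t-M_{t_1}|\le\eta t$ for all $t\ge t_1$.

Given a good time, put $\tilde z(t)=z(t)-(M_t-M_{t_1})/t$. Then
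$$(t+1)\tilde z(t+1)=t\tilde z(t)+\bar\zeta_t .$$
By induction and convexity, $\tilde z(t)$ stays within $\eta$ of $\mathcal B_0$, and $z(t)$ stays within $2\eta$ of it. Lemma 5 thus applies at every $t\ge t_1$ and gives
$$\tilde z(t+1)-\tilde z(t)=\frac{f^0(\tilde z(t))+O(\eta)}{t+1}. \tag{6}$$

By Lemma 5(i), eventually $z_K=O(\eta)$. By Lemma 5(ii) and Lipschitz continuity, $\tilde z_0$ then drifts toward zero at rate at least $|\tilde z_0|-O(\eta)$, in steps of size $O(1/t)$. So eventually
$$|z_0(t)|+|z_K(t)|=O(\eta). \tag{7}$$
If $|z_0(t_1)|$ and $|z_K(t_1)|$ are at most $\eta$, then (7) holds from $t_1$ on.

Once (7) holds, Lemma 5(iii) makes the $x$-part of (6) an Euler scheme for $F$, with steps $1/(t+1)$ and error $O(\eta)$. Gronwall's inequality yields
$$\big|x(t')-\Phi_{\log(t'/t)}(x(t))\big|\le C_\Lambda\,\eta\qquad\text{for }t\le t'\le\Lambda t, \tag{8}$$
where $C_\Lambda$ depends only on $F$ and $\Lambda$.

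*Part (a).* By Lemma 3(ii) and the strong law, the distance from $z(t)$ to $\mathcal B_0$ tends to zero almost surely. Also $M_t/t\to0$. So a good time exists almost surely, and (8) gives the claim for small $\eta$.

*Part (b).* Let $\mathcal A$ be one of the attractors. Choose $\delta\in(0,\epsilon)$ and $T$ such that orbits starting within $\delta$ of $\mathcal A$ stay within $\epsilon/2$ of it, and are within $\delta/2$ of it at all times beyond $T$. Take $\eta$ so small that the error in (8) is below $\delta/2$ for $\Lambda=2e^T$, and $\eta<\delta$.

Pick $x^*\in\mathcal A$. Since $\dot x_k=G_k(x)-x_k$ and $|G_k|\le B_k$, compactness and invariance give $|x_k^*|\le B_k$. So the point $z^*$ with $x=x^*$ and $z_0=z_K=0$ lies in $\mathcal B_0$.

Consider a sequence of specialists whose frequencies converge to the shares described by $z^*$. Along it, Lemma 3(ii) gives $z(t)\to z^*$, uniformly over tie-breaking. Each initial segment of this sequence has positive probability. Thus for every large $t_1$, the event $|z(t_1)-z^*|\le\eta$ has positive probability.

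Conditional on this event, Azuma's inequality and a union bound show that $t_1$ is good with probability at least $1/2$. Applying (8) on the successive windows $t_{n+1}=\lceil e^Tt_n\rceil$ then keeps $x(t)$ within $\epsilon$ of $\mathcal A$ forever. $\square$

## Appendix E Proof of Theorem 4 (Perpetual Cycles)

Let $\omega=\pi/\log2$. For $|x|\le2$, put
$$F(x)=(1-|x|^2)x+\omega\,(-x_2,x_1).$$
Extend $F$ smoothly so that $x\cdot F(x)<0$ for $|x|>1$ and $F(x)=-x$ for $|x|\ge3$. Every nonzero orbit approaches the unit circle, on which $\Phi_{\log2}(x)=-x$. Use the population of Appendix D. The main task is to show that $z(t)$ cannot remain near the origin. The argument is in the spirit of Pemantle (1990).

### E.1 A Quadratic Form

Write $\xi_{t+1}=\zeta_{t+1}-\bar\zeta_t$ and $J=Df^0(0)$. By Lemma 5, $J$ is block triangular. The plane $E_u=\{z_0=z_K=0\}$ is invariant with eigenvalues $1\pm i\omega$, and the other two eigenvalues are at most $-1$. Let $E_s$ be the complementary invariant subspace.

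On $E_u$ take $Q_u(x)=|x|^2$. Since $J+\frac12I$ is stable on $E_s$, there is a positive-definite form $Q_s$ on $E_s$ with $\nabla Q_s(y)\cdot Jy<-Q_s(y)$ for $y\ne0$. Extend both forms by projection, and set $Q=Q_u-\kappa Q_s$. For every $\kappa>0$, the two forms
$$\nabla Q(y)\cdot Jy\qquad\text{and}\qquad Q(y)+\nabla Q(y)\cdot Jy$$
are positive definite.

For $z(t)\in\mathcal B$ and large $t$, each source $l\ge1$ is chosen with probability $1/K+O(\eta)$. So as $\eta\to0$, the conditional covariance of $\eta\xi_{t+1}$ approaches a fixed covariance whose range is $\{z_0=0\}\supseteq E_u$. We can therefore fix $\kappa$ so small that $\mathbb E_tQ(\xi_{t+1})\ge1$ for all small $\eta$.

By the implicit function theorem, $f^\eta$ has a zero $z^\eta$ tending to $0$ with $\eta$. Since $f$ is $C^1$, there are $c>0$ and a ball $U=\{|z|\le r\}\subseteq\mathcal B$, both independent of small $\eta$, such that for $z\in U$ and $y=z-z^\eta$,
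$$\nabla Q(y)\cdot f^\eta(z)\ge c|y|^2,\qquad Q(y)+\nabla Q(y)\cdot f^\eta(z)\ge c|y|^2 . \tag{9}$$

### E.2 Escape from the Origin

Fix $\eta$ and the prior. Put $y_t=z(t)-z^\eta$ and $Q_t=Q(y_t)$. For $z(t)\in U$ and large $t$,
$$y_{t+1}-y_t=\frac{f^\eta(z(t))+\xi_{t+1}+O(1/t)}{t+1}.$$
Expanding the quadratic form gives
$$\mathbb E_t[Q_{t+1}-Q_t]=\frac{\nabla Q(y_t)\cdot f^\eta(z(t))}{t+1}+\frac{\mathbb E_tQ(\xi_{t+1})}{(t+1)^2}+O\Big(\frac{|y_t|}{t^2}+\frac1{t^4}\Big).$$
The last term is $O(|y_t|^2t^{-3/2}+t^{-5/2})$. Let $\ell_t=|y_t|^2/t+1/t^2$. By (9), there are constants $c_1,C_1>0$ such that, for $z(t)\in U$ and large $t$,
$$\mathbb E_t[Q_{t+1}-Q_t]\ge c_1\ell_t,\qquad(Q_{t+1}-Q_t)^2\le C_1\ell_t/t, \tag{10}$$
$$\mathbb E_t[(t+1)Q_{t+1}-tQ_t]\ge c_1/t. \tag{11}$$

Fix a large $t_1$ and any $L>0$. Let $T$ be the first time $t\ge t_1$ at which $z(t)\notin U$ or $tQ_t\ge L$. The process $tQ_t$ has bounded increments, so when stopped at $T$ it is bounded above. By (11) and the divergence of the harmonic series, $T$ is almost surely finite.

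Suppose $z(T)\in U$, and put $\lambda=c_2T$. If $c_2>0$ is small, independently of $L$ and $T$, then $\lambda|Q_{t+1}-Q_t|\le1$ for $t\ge T$. The bound $e^{-s}\le1-s+s^2$ for $|s|\le1$, together with (10), makes $e^{-\lambda Q_t}$ a supermartingale until $z$ leaves $U$. By the maximal inequality, $Q_t$ falls to $L/(2T)$ before then with conditional probability at most $e^{-c_2L/2}$.

On the other hand, $Q_t$ is bounded. By (10), $\sum_t\ell_t<\infty$ almost surely on the event that $z$ never leaves $U$ after $t_1$. On that event $\liminf|y_t|=0$, so $Q_t$ does fall to $L/(2T)$. The event thus has probability at most $e^{-c_2L/2}$ for every $L$, and so it is null. Since $t_1$ was arbitrary, $z(t)\notin U$ infinitely often, almost surely.

### E.3 Completing the Proof

Recall that $z$ is a linear function of $(x,z_0,z_K)$. By (7), there is $r'\in(0,1/2)$, independent of small $\eta$, such that almost surely $|x(t)|\ge r'$ infinitely often.

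Fix a small $\delta>0$. Choose $T_0>0$ so that the flow carries every $x$ with $|x|\ge r'$ arising from a point of $\mathcal B$ to within $\delta$ of the unit circle at all times beyond $T_0$. Choose $\eta$ so that the error in (8) is below $\delta$ for $\Lambda=2e^{2T_0}$.

If $t$ is large and $|x(t)|\ge r'$, then $x$ is within $2\delta$ of the circle throughout $[e^{T_0}t,\Lambda t]$. Repeating this argument from times in that interval shows that it stays so forever. Finally, (8) with $t'=2t$ gives $|x(2t)+x(t)|\le\epsilon$ if $\delta$ is small enough. $\square$

## Appendix F Proof of Theorem 5 (Loss with Redundancy)

*Lower bound.* Choose $n_0>0$ with $P\preceq n_0\sum_ic_ic_i'$. Put $n_i=q_i(t)+n_0$ and $A=\sum_in_ic_ic_i'$. The coefficients $b_i=n_ic_i'A^{-1}w$ satisfy $w=\sum_ib_ic_i$. By the Cauchy–Schwarz inequality,
$$\|w\|_*^2\le\Big(\sum_in_i\Big)w'A^{-1}w\le(t+O(1))\,v_t(w).$$
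Summing over $t$ proves the claim.

*Upper bound.* The matrices $V_t$ decrease to a limit $V_\infty$. Almost surely, every neighborhood of every point in the support of $\Pi$ is drawn infinitely often. If $V_\infty w\ne0$ for such a point $w$, then by (1) each late arrival near $w$ lowers the trace of $V_t$ by a fixed amount. This is impossible. Since the support spans $\mathbb R^K$, we get $V_t\to0$.

Consider DM $t$, and write $V=V_{t-1}$ and $w=w^t$. Let $i$ be her choice, $\gamma^*=\max_j|\gamma_j|$ and $a_t=c_i'Vc_i$. We have $w'Vw\le\|w\|_*\gamma^*$ and $\gamma_i^2\le a_t\,w'Vw$. With (1), these give
$$\log(1+a_t)\ge\frac{a_t}{1+a_t}\ge\frac{(1-o(1))\,(\gamma^*)^2}{w'Vw}\ge(1-o(1))\frac{v_t(w)}{\|w\|_*^2}.$$
The left side equals $\log\det V_t^{-1}-\log\det V_{t-1}^{-1}$, so its sum up to $T$ is at most $K\log T+O(1)$. This last step is the standard determinant argument; see Abbasi-Yadkori, Pál and Szepesvári (2011).

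*Sharpness.* We use the weighing designs of Hotelling (1944). Let the sources be $e_1,\dots,e_K$ together with all vectors in $\{\pm1\}^K$. Let the prior be independent, and let types be uniform on $e_1,\dots,e_K$.

When $V$ is diagonal, type $e_i$ gains $V_{ii}^2/(1+V_{ii})$ from source $e_i$. She gains only $V_{ii}^2/(1+\operatorname{tr}V)$ from a sign vector, and nothing from the other coordinate sources. So she chooses $e_i$, $V$ stays diagonal, and $t\,v_t(e_i)\to K$. A planner who cycles through the sign vectors has precision matrix $tI+O(1)$, and hence $t\,v_t(e_i)\to1$. $\square$
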